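# The Price of Isotropy: Tight Bounds on the Conditioning Trade-off for Matrix Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon takes steps whose singular values are all equal. FISMO (Xu, Yan and Zhang, 2026) gives up this isotropy to follow a Kronecker-factored Fisher metric, and its authors attribute its speed to a trade-off in the condition number of its updates. We determine that trade-off. For every Kronecker metric and every unitarily invariant norm, we find the exact minimum Fisher cost of a unit step with condition number at most $K$. The resulting price $\rho(K)$ constrains every optimizer taking such steps, even one that knows the loss. Reaching average gradient norm $\varepsilon$ takes $\Omega(\rho/\varepsilon^2)$ iterations, and reaching one gradient of that size under an Armijo line search takes $\Omega(\rho^2/\varepsilon^2)$. Both bounds are attained up to constants for power-law spectra at every $K$, and for all spectra at each fixed $K\ge2$. For a square layer with equal power-law factors and Fisher condition number $\kappa$, update condition number $\Theta(\kappa^{1/4})$ is necessary and sufficient to retain a constant fraction of FISMO's progress. FISMO's own updates can reach $\kappa^{1/2}$, so their anisotropy can be reduced to its square root and no further.

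## 1. Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Several successors, including PolarGrad (Lau et al., 2025) and Newton–Muon (Du and Su, 2026), change the step size or the matrix being orthogonalized. Their updates remain isotropic.

FISMO (Xu et al., 2026) leaves this family. Given a gradient $G$ and a Fisher approximation $Q\otimes P$, it solves

$$\max_D\ -\langle G,D\rangle_F\qquad\text{s.t.}\qquad\|P^{1/2}DQ^{1/2}\|_2\le\eta. \tag{1}$$

With $\widetilde G=P^{-1/2}GQ^{-1/2}$, a solution is $D=-\eta P^{-1/2}\operatorname{Polar}(\widetilde G)Q^{-1/2}$ and the value is $\eta\|\widetilde G\|_*$. Xu et al. measure update condition numbers of $10^2$–$10^3$, between those of Muon and Adam. Their Section 7 calls this an "optimal conditioning trade-off", but proves no relation between conditioning and speed.

It is not obvious that one exists. An isotropic update can encode curvature in its singular vectors. Moreover, every real square matrix is a linear combination of four orthogonal matrices (Li and Poon, 2002), so a few isotropic steps can reproduce any FISMO step. This leads to the following question.

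> **How ill-conditioned must an optimizer's updates be to exploit Kronecker curvature, and how much speed is lost below that level?**

We answer it by measuring paths in the Fisher metric. A well-conditioned step along a flat direction must also move along sharp ones. We compute the smallest possible cost of that extra motion and turn it into iteration bounds.

### 1.1 Main Contributions

- **Exact trade-off.** A water-filling formula gives the cheapest $K$-conditioned update for every shape, metric and unitarily invariant norm (Theorem 4.1).
- **Matching construction.** Every displacement splits into twelve $K$-conditioned updates. Their total cost is optimal up to an explicit regularity constant (Theorem 4.3).
- **Convergence theory.** We give lower bounds for all $K$-conditioned trajectories, and algorithms that match them when the regularity constant is bounded (Theorems 5.3 and 5.4).
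- **Consequences for FISMO.** Anisotropy is necessary for its speed, but for power-law factors the square root of its worst-case anisotropy suffices (Section 6).

**Notation.** Matrices are real and $m\times n$, with $r=\min(m,n)\ge2$. Singular values are $s_1\ge s_2\ge\cdots$. We put $\kappa(D)=s_1(D)/s_r(D)\in[1,\infty]$ and $\kappa(0)=1$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. A unitarily invariant norm is written $\|X\|_\phi=\phi(s(X))$, where $\phi$ is a symmetric gauge with $\phi(1,0,\dots,0)=1$. Short vectors are padded with zeros.

## 2. Related Work

**Anisotropic Variants of Muon.** Su (2025) and Zeng (2026) study when orthogonalization is optimal in one-step models. Sengupta et al. (2026) measure curvature along Muon's singular directions and reweight them. Closest to our question, Che (2026) bounds the condition number of FISMO-type updates from above by a power of $\kappa(P)\kappa(Q)$. He also shows that whitening without mapping back can produce an ascent direction. These results concern particular rules. We optimize over both singular values and singular vectors.

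**Lower Bounds.** Gonon et al. (2026) and Parshakova et al. (2026) construct failures of Muon, and Zhang and Lin (2026) prove a tight bound for NorMuon. To our knowledge, no earlier bound covers all optimizers with a given update condition number. Sharon and Kuhnle (2026) convert Fisher path lengths into step counts for natural gradient descent, and Theorem 5.4 uses the same principle.

**Matrix Analysis.** Theorem 4.1 combines two classical tools, the Gel'fand–Naimark inequality and rank-one interlacing. The cancelling signs in Theorem 4.3 come from the standard representation of a contraction as an average of isometries. Our contribution is to control the weighted cost.

## 3. Preliminaries

**Fisher Cost.** Fix positive definite $P$ and $Q$. After orthogonal changes of basis,

$$A:=P^{1/2}=\operatorname{diag}(a_1\le\dots\le a_m),\qquad B:=Q^{1/2}=\operatorname{diag}(b_1\le\dots\le b_n).$$

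The *cost* of an update is $\mathcal C(D)=\|ADB\|_\phi$. The spectral norm gives the trust region (1), and the Frobenius norm gives that of natural gradient descent. We always have $\mathcal C(D)\ge a_1b_1\|D\|_2$. Equality holds for the flattest direction $E$, whose only nonzero entry is $E_{11}=1$.

A matrix is *$K$-conditioned* if $\kappa(D)\le K$. A trajectory $W_0,W_1,\dots$ is $K$-conditioned if every increment is. We place no restriction on how it is computed.

**Anti-Diagonals.** Two anti-diagonals of the table $(a_ib_j)$ govern the answer:

$$d_j=a_{r+1-j}b_j\quad(j\le r),\qquad \bar d_j=a_{r+1-j}b_{j+1}\quad(j<r),\qquad\bar d_r=\infty.$$

We also write

$$\Lambda=\frac{\phi(a_1,\dots,a_r)}{a_1}+\frac{\phi(b_1,\dots,b_r)}{b_1}.$$

For a square layer and the spectral norm, $\Lambda=\sqrt{\kappa(P)}+\sqrt{\kappa(Q)}$.

**Regularity Constant.** With $h=\lceil3r/4\rceil$, let

$$\theta_0=\max\Big\{\frac{a_h}{a_1},\frac{b_h}{b_1}\Big\},\qquad
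\theta=\begin{cases}\theta_0,&1\le K<2,\\ \min\{\theta_0,K\},&K\ge2.\end{cases}$$

This constant enters only the upper bounds. If the eigenvalues of both factors decay as $i^{-\alpha}$, then $\theta_0\le2^\alpha$. It is also bounded when three quarters of each spectrum lie within a constant factor of the damping level, however large the remaining eigenvalues are.

## 4. Theoretical Framework

We separate two questions.

- **[Q1]** What is the cheapest $K$-conditioned update of unit spectral norm?
- **[Q2]** What is the cheapest way to realize a prescribed displacement with such updates?

### 4.1 The Cheapest Update

**Theorem 4.1 (Water-Filling).** *Let $K\ge1$. Choose a level $w\ge0$ such that*

$$z_j=\min\{\max\{w,d_j\},\bar d_j\}\qquad\text{satisfies}\qquad\prod_{j=1}^rz_j=K\prod_{j=1}^rd_j.$$

*Then, for every unitarily invariant norm,*

$$c_K:=\min\{\mathcal C(D):\|D\|_2=1,\ \kappa(D)\le K\}=\frac{\phi(z)}K .$$

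*A single matrix attains the minimum for all these norms.*

The proof is in Appendix B. We call

$$\rho(K):=\frac{c_K}{a_1b_1}\ge1$$

the *price* of condition number $K$. It is written $\rho_{\rm op}$ for the spectral norm and $\rho_F$ for the Frobenius norm.

**Corollary 4.2.** *For every unitarily invariant norm,*

$$\max\Big\{1,\frac\Lambda{2K}\Big\}\le\rho(K)\le1+\frac{\theta_0\Lambda}K. \tag{2}$$

*For the spectral norm,*

$$\rho_{\rm op}(K)=\max\left\{\frac{\max_jd_j}{Ka_1b_1},\ \max_{S\subseteq\{1,\dots,r-1\}}\Big(\prod_{j\in S}\frac{\bar d_j}{Ka_1b_1}\Big)^{1/(|S|+1)}\right\}. \tag{3}$$

Thus the spectral trade-off is piecewise a power of $K$, with exponents among $-1,\dots,-\frac34,-\frac23,-\frac12,0$.

### 4.2 The Cheapest Path

**Theorem 4.3 (Splitting).** *Let $N$ be any matrix and $K\ge1$.*

1. *If $N=\sum_tD_t$ with $K$-conditioned summands, then*
$$\sum_t\mathcal C(D_t)\ge\max\{\mathcal C(N),\,c_K\|N\|_2\}.$$
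2. *There is such a decomposition with twelve summands and*
$$\sum_t\mathcal C(D_t)\le3\,\mathcal C(N)+12\,\theta c_K\|N\|_2\le15\,\theta\rho(K)\,\mathcal C(N).$$
3. *If $K\ge2$, there is one with $4\operatorname{rank}N$ summands and total cost at most $100\,\rho(K)\|ANB\|_*$.*

The proof is in Appendix C. For bounded $\theta$, parts 1 and 2 agree for every $N$: limiting the condition number amounts to adding $c_K$ times Muon's norm to the Fisher cost. Part 3 needs no regularity.

**Corollary 4.4.** *Let $V_K(G)$ be the value of (1) under the additional constraint $\kappa(D)\le K$. Then*

$$\frac1{15\,\theta\rho_{\rm op}(K)}\le\inf_{G\ne0}\frac{V_K(G)}{\eta\|\widetilde G\|_*}\le\frac1{\rho_{\rm op}(K)}.$$

*For $K\ge2$ and any $P,Q$, the infimum over rank-one $G$ obeys the same bounds with $100$ in place of $15\theta$.*

## 5. Optimizers with Bounded Update Conditioning

In this section $\mathcal C$ is the Frobenius cost, $\rho=\rho_F(K)$, and $g_t=\|A^{-1}\nabla\mathcal L(W_t)B^{-1}\|_F$.

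### 5.1 Algorithm Design

> **Algorithm 1 (Split natural gradient).** For $s=0,1,\dots$:
>
> 1. Compute $G=\nabla\mathcal L(W_{12s})$.
> 2. Set $N=-\eta P^{-1}GQ^{-1}/g_{12s}$, or $N=0$ if $G=0$.
> 3. Split $N=D_1+\dots+D_{12}$ by Theorem 4.3(2).
> 4. Set $W_{12s+i}=W_{12s+i-1}+D_i$ for $i=1,\dots,12$.

**Greedy Variant.** This variant takes one step per gradient. It selects the nonzero summand that maximizes $v=-\langle G,D_i\rangle_F/\mathcal C(D_i)$ and moves by $vD_i/(L\,\mathcal C(D_i))$, where $L$ is the smoothness constant below.

### 5.2 Convergence Analysis

**Assumption 5.1 (Initial Gap).** $\mathcal L(W_0)-\inf\mathcal L\le R$.

**Assumption 5.2 (Fisher Smoothness).** For all $W,W'$,

$$\|A^{-1}(\nabla\mathcal L(W)-\nabla\mathcal L(W'))B^{-1}\|_F\le L\,\mathcal C(W-W').$$

Xu et al. measure smoothness and gradients in unweighted norms. We use the Fisher metric so that $P$ and $Q$ describe the curvature of the loss. A trajectory satisfies the *Armijo condition* with parameter $\omega\in(0,1)$ if, at every step,

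$$\mathcal L(W_t)-\mathcal L(W_{t-1})\le\omega\langle\nabla\mathcal L(W_{t-1}),W_t-W_{t-1}\rangle_F .$$

**Theorem 5.3 (Optimal Rates).** *Suppose $\rho\ge2$. All losses below satisfy Assumptions 5.1 and 5.2.*

**(a)** *For each $T\ge\rho$, there is a convex loss on which every $K$-conditioned trajectory has*

$$\frac1T\sum_{t=0}^{T-1}g_t\ge\frac25\sqrt{\frac{\rho LR}T}.$$

*With $\eta=\sqrt{4R/(7\theta\rho LT)}$, Algorithm 1 makes this average at most $32\sqrt{\theta\rho LR/T}$ on every loss.*

**(b)** *For each $0<\varepsilon\le\sqrt{LR}/2$, there is a convex loss on which every $K$-conditioned Armijo trajectory with $g_T\le\varepsilon$ has*

$$T\ge\frac{\omega\rho^2LR}{50\,\varepsilon^2}.$$

*On every loss, the greedy variant satisfies the Armijo condition with $\omega=1/2$ and reaches $g_t\le\varepsilon$ within $450\,\theta^2\rho^2LR/\varepsilon^2$ steps.*

On the Fisher quadratic we can treat each starting point separately.

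**Theorem 5.4 (Speed versus Loss Spikes).** *Let $\mathcal L(W)=\frac12\mathcal C(W-W_\star)^2$, $N=W_\star-W_0\ne0$ and $\rho_N=c_K\|N\|_2/\mathcal C(N)$. Consider trajectories whose loss never exceeds $H\mathcal L(W_0)$.*

1. *A $K$-conditioned trajectory needs at least $\rho_N/(4\sqrt H)$ steps to halve $\|W-W_\star\|_2$.*
2. *For $H\ge4$, one such trajectory reaches $W_\star$ in $12\lceil(6+24\theta\rho_N)/\sqrt H\rceil$ steps.*
3. *If $N=E$, any trajectory that halves this distance in $T$ steps, with no restriction on its conditioning, satisfies*
$$\sum_{t=1}^T\kappa(W_t-W_{t-1})\ge\frac\Lambda{8\sqrt H}.$$

Both theorems are proved in Appendix D.

**Remarks.** The lower bounds hold path by path, so they cover momentum, stochastic gradients and arbitrary step sizes. Part 3 bounds the number of iterations times the average update condition number.

Some accounting for intermediate iterates is necessary. If only the best iterate counts and loss spikes are free, Theorem 4.3 simulates any optimizer isotropically in twelve times as many steps.

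Newton–Schulz iterations may leave a few singular values small. If only $s_1(D)/s_k(D)\le K$ is known, all lower bounds still hold with $k$ in place of $r$ in their definitions (Appendix B).

## 6. Further Discussion: Where FISMO Lies on the Trade-off

**Anisotropy Is Necessary.** Run FISMO with the true factors, exact gradients, no momentum and step size $\|\widetilde G\|_*/(rL)$. By the descent lemma, it satisfies the Armijo condition with $\omega=1/2$ and gains at least $g_t^2/(2rL)$ per step. It therefore needs at most $2rLR/\varepsilon^2$ steps. By Theorem 5.3(b), when $\rho_F(1)\ge2$, every isotropic method obeying the same condition is slower in the worst case by a constant times

$$\frac{\rho_F(1)^2}r=\frac1r\sum_{j=1}^r\Big(\frac{a_{r+1-j}b_j}{a_1b_1}\Big)^2 .$$

This factor is unbounded.

**Its Square Root Suffices.** Let $m=n$, let both factors have eigenvalues $i^{-\alpha}$, and put $\kappa=\kappa(P)\kappa(Q)$. By (2), $\rho_{\rm op}(K)=\Theta(1+\kappa^{1/4}/K)$, with constants depending only on $\alpha$. The same holds for $\rho_F$ when $\alpha>1$. Corollary 4.4 gives the middle rows below.

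| Direction | Condition number | Worst-case fraction of the value of (1) |
|---|---|---|
| Muon | $1$ | $\kappa^{-1/2}$ |
| Best isotropic | $1$ | $\Theta(\kappa^{-1/4})$ |
| Best $K$-conditioned | at most $K$ | $\Theta(\min\{1,K\kappa^{-1/4}\})$ |
| FISMO | up to $\kappa^{1/2}$ | $1$ |

The outer rows refer to full-rank gradients. Both extremes occur for $G=\operatorname{diag}(1,\delta,\dots,\delta)$ as $\delta\downarrow0$.

For rectangular layers, only the $r$ smallest eigenvalues of each factor enter our bounds. The $|m-n|$ sharpest directions on the long side therefore cost nothing.

**Exact Orthogonality Can Square the Price.** The restriction $K\ge2$ in Theorem 4.3(3) cannot be relaxed to $K\ge1$.

**Proposition 6.1.** *If $m=n$, the minimum total cost of writing $E$ as a sum of $1$-conditioned matrices is $\phi(a_1b_1,\bar d_1,\dots,\bar d_{r-1})$.*

For example, let half the diagonal entries of $A=B$ be $1$ and the other half be $\tau>1$. In the spectral norm, this cost is $\tau^2$. Allowing condition number $2$ lowers it to $O(\tau)$, because Theorem 4.1 gives $\rho_{\rm op}(K)=\tau/\sqrt K$ for $K\le\tau^2$.

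## 7. Conclusions

The condition number of an update limits how well it can exploit a Kronecker metric, and Theorem 4.1 gives the limit exactly. The resulting rates are optimal up to constants whenever $\theta$ is bounded.

For irregular spectra and large $K$, we locate the worst-case ratio of path cost to direct cost only between $\rho$ and $100r\rho$, or $100\sqrt r\rho$ in the Frobenius norm. Our upper bounds assume exact gradients and a known, fixed metric. They establish tightness, and we make no empirical claim for the algorithms.

## Appendix A. Tools from Matrix Analysis

We use four standard facts (Bhatia, 1997, Chapters II–IV; Horn and Johnson, 2012, §4.3).

**(F1) Weak majorization.** For nonnegative vectors, $x\prec_wy$ holds if and only if $\sum_j(x_j-t)_+\le\sum_j(y_j-t)_+$ for all $t\ge0$. It implies $\phi(x)\le\phi(y)$.

**(F2) Gel'fand–Naimark.** For any matrix $M$ with $m$ rows, $(a_js_j(M))_j\prec_ws(AM)$.

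**(F3) Compression.** Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $Q$ compressed to a subspace of codimension $s$. Then $b_j^2\le\lambda_j\le b_{j+s}^2$.

**(F4) Rank-one interlacing.** Let $C$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_r$. As $y$ ranges over $\mathbb R^r$, the spectra of $C+yy^\top$ are exactly the sequences with $\lambda_1\le\mu_1\le\lambda_2\le\dots\le\lambda_r\le\mu_r$.

**Lemma A.1 (Shifted anti-diagonals).** *For an integer $0\le s\le r/2$, let $d^{(s)}=(a_{r+1-j}b_{j+s})_{j\le r-s}$. Then*

$$\phi(d^{(s)})\le\theta_0a_1b_1\Lambda\qquad\text{and}\qquad a_1b_1\Lambda\le2\phi(d).$$

*Proof.* The two indices in each entry sum to $r+1+s<2h+2$, so one of them is at most $h$. The entry is therefore at most $\theta_0(a_{r+1-j}b_1+a_1b_{j+s})$. Monotonicity and the triangle inequality give the first bound. The second follows from $d_j\ge a_{r+1-j}b_1$ and $d_j\ge a_1b_j$. ∎

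**Lemma A.2 (Cheap completion).** *Let $X$ be $s\times n$ and $M$ be $\ell\times\ell$, with $s+\ell\le n$. There is an $n\times\ell$ matrix $V$ such that $V^\top V=I$, $XV=0$ and*

$$\|MV^\top B\|_\phi\le\phi\big((s_j(M)\,b_{j+s})_{j\le\ell}\big).$$

*Proof.* Compress $Q$ to a subspace of $\ker X$ that has codimension $s$ in $\mathbb R^n$. Let the columns of $V_0$ be orthonormal eigenvectors for the $\ell$ smallest eigenvalues, in increasing order. By (F3), $V_0^\top B$ has orthogonal rows, and row $j$ has length at most $b_{j+s}$. Take an SVD $M=U\Sigma O^\top$ and put $V=V_0O^\top$. Then $MV^\top B=U\Sigma V_0^\top B$, which gives the bound. ∎

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.2

The product $\prod_jz_j$ is continuous and nondecreasing in $w$. It equals $\prod_jd_j$ at $w=0$ and tends to infinity. Hence a valid level exists, and $z$ is unique and entrywise nondecreasing in $K$.

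**Lower bound.** Rescale a feasible $D$ so that $s_1(D)=K$ and $s_r(D)\ge1$. We must show that $\mathcal C(D)\ge\phi(z)$.

Let $V$ contain the top $r$ right singular vectors of $D$, and let $S=\operatorname{diag}(K,1,\dots,1)$. Since $D^\top D\succeq VS^2V^\top$,

$$s_j(DB)\ge s_j(SV^\top B).$$

The squares of the values on the right are the eigenvalues of $S(V^\top QV)S$. By (F3), $V^\top QV\succeq C$ for some symmetric $C$ with eigenvalues $b_1^2,\dots,b_r^2$.

The matrix $SCS$ has the same spectrum as $C^{1/2}S^2C^{1/2}$, which is $C$ plus a positive semidefinite matrix of rank at most one. Write this spectrum as $\beta_1^2\le\dots\le\beta_r^2$. By (F4) and by taking determinants, the numbers $x_j=a_{r+1-j}\beta_j$ satisfy

$$d_j\le x_j\le\bar d_j,\qquad\prod_jx_j=K\prod_jd_j. \tag{4}$$

We have shown that $s_j(DB)\ge\beta_{r+1-j}$. Thus (F1) and (F2) give $\mathcal C(D)\ge\phi(x)$.

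It remains to prove $z\prec_wx$. If $w=0$, then $z=d$ and this is immediate. Otherwise fix $t\ge0$, let $\psi(u)=(e^u-t)_+$, and let $\sigma$ be a subgradient of this convex function at $\log w$.

If $x_j>z_j$, then $z_j<\bar d_j$, so $z_j\ge w$. If $x_j<z_j$, then $z_j>d_j$, so $z_j\le w$. In both cases convexity yields

$$\psi(\log x_j)-\psi(\log z_j)\ge\sigma(\log x_j-\log z_j).$$

The right sides sum to zero by (4). By (F1), $\phi(z)\le\phi(x)$.

This argument used only the top $r$ singular values of $D$ and never used $r=\min(m,n)$. It therefore applies with any $k\le r$ in place of $r$.

**Attainment.** Put $\beta_j=z_j/a_{r+1-j}$ and $B_0=\operatorname{diag}(b_1,\dots,b_r)$. By (F4), some $B_0^2+yy^\top$ has eigenvalues $\beta_j^2$. Define

$$Z=(I+B_0^{-1}yy^\top B_0^{-1})^{1/2}.$$

Its determinant is $\prod_j\beta_j/b_j=K$, so its singular values are $K,1,\dots,1$. The singular values of $ZB_0$ are the $\beta_j$.

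Choose an orthogonal $U$ such that $UZB_0$ has orthogonal rows of lengths $\beta_r,\dots,\beta_1$. Place $UZ/K$ in the top left corner of an $m\times n$ zero matrix, and call the result $D$. Then $D$ is feasible, and $ADB$ has singular values $z_j/K$. ∎

Since $z\ge d$ and $z$ is nondecreasing in $K$, we obtain

$$c_K\ge\phi(d)/K,\qquad c_{K/2}\le2c_K\quad(K\ge2). \tag{5}$$

**Proof of Corollary 4.2.** The lower bound in (2) follows from (5) and Lemma A.1. For the upper bound, let $J$ be the reversal permutation matrix of order $r-1$, and take $D=1\oplus J/K$, padded with zeros. It is feasible and costs at most $a_1b_1+\phi(d^{(1)})/K$. Apply Lemma A.1.

For (3), note that $\prod_jd_j=a_1b_1\prod_{j<r}\bar d_j$. When $w\ge\max_jd_j$, the equation for the level becomes

$$w\prod_{j<r}\min\{w/\bar d_j,1\}=Ka_1b_1.$$

Its left side equals $\min_Sw^{|S|+1}/\prod_{j\in S}\bar d_j$. Its unique positive root is therefore

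$$w_0=\max_S\Big(Ka_1b_1\prod_{j\in S}\bar d_j\Big)^{1/(|S|+1)}.$$

If $w_0\ge\max_jd_j$, then $w_0$ is a valid level and $\max_jz_j=w_0$. Otherwise a valid level lies below $\max_jd_j$, and $\max_jz_j=\max_jd_j$. Dividing by $Ka_1b_1$ gives (3). ∎

## Appendix C. Proofs of the Splitting Results

**Theorem 4.3(1).** Sum $\mathcal C(D_t)\ge c_K\|D_t\|_2$ over $t$, and apply the triangle inequality in each of the two norms.

**Theorem 4.3(2).** Assume $N\ne0$. The quantities $c_K$, $\phi(d)$ and $\theta_0$ are unchanged by transposition, so we may take $m=r$. Partition the rows into at most three sets, each of size at most $r/2$.

Fix one set $S$, of size $s$. Let $X$ be the corresponding rows of $N$, and let $A_S$ be the corresponding principal block of $A$. Put

$$y=\|N\|_2/K,\qquad M=\big((y^2I-XX^\top)_+\big)^{1/2}.$$

Apply Lemma A.2 to $X$ and $A_SM$ to obtain $V$, and set $X_\pm=X\pm MV^\top$. Then

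$$X_\pm X_\pm^\top=XX^\top+M^2,$$

whose eigenvalues lie in $[y^2,K^2y^2]$.

Next apply Lemma A.2 to $X_\pm$ and $yA_{S^c}$ to obtain $V_\pm$. For signs $\epsilon,\epsilon'$, let $D_{\epsilon\epsilon'}$ have $X_\epsilon$ in the rows $S$ and $\epsilon'yV_\epsilon^\top$ in the other rows. The two row blocks are orthogonal, so $D_{\epsilon\epsilon'}$ is $K$-conditioned. The average of the four matrices agrees with $N$ on $S$ and vanishes elsewhere.

We bound the cost of the three terms in $D_{\epsilon\epsilon'}$. Since $A$ is diagonal, the term $X$ costs at most $\mathcal C(N)$. The $j$th singular values of $A_SM$ and $yA_{S^c}$ are both at most $ya_{r+1-j}$. Since $s\le r-s$, Lemma A.2 bounds the cost of each added term by $y\phi(d^{(s)})$. Lemma A.1 and (5) now give

$$\mathcal C(D_{\epsilon\epsilon'})\le\mathcal C(N)+4\theta_0y\,\phi(d)\le\mathcal C(N)+4\theta_0c_K\|N\|_2.$$

Take the matrices $D_{\epsilon\epsilon'}/4$ for all the sets $S$. They sum to $N$ and prove the claim with $\theta_0$.

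For $K\ge2$ there is a second construction. Let $U$ attain $c_1=\phi(d)$, and use the two summands $\frac12N\pm\frac32\|N\|_2U$. Their singular values lie in $[\|N\|_2,2\|N\|_2]$. By (5), their total cost is at most $\mathcal C(N)+3Kc_K\|N\|_2$.

Choose the cheaper construction and pad it with zero summands. The last inequality in the statement follows from $c_K\|N\|_2\le\rho(K)\mathcal C(N)$.

**Theorem 4.3(3).** By the SVD of $ANB$, it suffices to treat $N=xy^\top\ne0$, for which $\mathcal C(N)=|Ax|\,|By|$. Let $D$ attain $c_{K/2}$, and choose unit vectors $u,v$ with $u^\top Dv=1$. Define

$$Z_1=\frac{a_1\,xu^\top}{6|Ax|},\qquad Z_2=\frac{b_1\,vy^\top}{6|By|}.$$

Each of $Z_1$, $AZ_1A^{-1}$, $Z_2$ and $B^{-1}Z_2B$ has spectral norm at most $1/6$. Hence $D_{\epsilon\epsilon'}=(I+\epsilon Z_1)D(I+\epsilon'Z_2)$ satisfies

$$\kappa(D_{\epsilon\epsilon'})\le(7/5)^2K/2\le K,\qquad\mathcal C(D_{\epsilon\epsilon'})\le(7/6)^2\cdot2c_K,$$

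where the second bound uses (5). Only the mixed term survives in the signed sum:

$$\sum_{\epsilon,\epsilon'}\epsilon\epsilon'D_{\epsilon\epsilon'}=4Z_1DZ_2=\frac{a_1b_1}{9\,\mathcal C(N)}N.$$

Rescaling gives four summands of total cost at most $98\rho(K)\mathcal C(N)$. ∎

**Corollary 4.4.** For $G=E$, the unrestricted value is $\eta/(a_1b_1)$. A feasible $K$-conditioned update has $|D_{11}|\le\|D\|_2\le\eta/c_K$. This proves the upper bound.

For the lower bound, split a maximizer $N$ of (1). Some nonzero summand satisfies

$$\frac{-\langle G,D_i\rangle_F}{\mathcal C(D_i)}\ge\frac{-\langle G,N\rangle_F}{\sum_t\mathcal C(D_t)}\ge\frac{\|\widetilde G\|_*}{15\,\theta\rho_{\rm op}(K)}.$$

Rescale that summand to cost $\eta$. If $G$ has rank one, so does FISMO's maximizer, and Theorem 4.3(3) applies. ∎

**Proposition 6.1.** Let $D^\top D=y^2I$. Let $D'$ be $D$ without its first row and column, and let $v^\top$ be the first row of $D$ without its first entry. Then

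$$D'^\top D'=y^2I-vv^\top\succeq D_{11}^2I.$$

Deleting the off-diagonal blocks of $ADB$ cannot increase its norm, because the result is the average of $ADB$ and its conjugate by $\operatorname{diag}(-1,I)$. Applying (F2) to the lower block gives

$$\mathcal C(D)\ge|D_{11}|\,\phi(a_1b_1,\bar d_1,\dots,\bar d_{r-1}).$$

In any decomposition of $E$, the entries $D_{11}$ sum to $1$, which proves the lower bound. It is attained by $E=\frac12(1\oplus J)+\frac12(1\oplus(-J))$, with $J$ as in Appendix B. ∎

## Appendix D. Proofs of the Convergence Theorems

**The hard loss.** Write $A(W-W_0)B=xE+Y$ with $Y_{11}=0$. For $0<\delta\le\sqrt{LR}$, set $\ell=R/(2\delta)$ and

$$\mathcal L(W)=f(x)+\frac L2\|Y\|_F^2,\qquad f'(x)=-\min\{\delta,\,(\delta-L(x-\ell))_+\}.$$

This loss is convex and satisfies Assumption 5.2. Its initial gap is $\delta\ell+\delta^2/(2L)\le R$. Moreover,

$$g_t\ge L\|Y_t\|_F\ \text{ always},\qquad g_t\ge\delta\ \text{ if }x_t\le\ell. \tag{6}$$

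A $K$-conditioned step $D$ has $|\Delta x|\le a_1b_1\|D\|_2\le\mathcal C(D)/\rho$, while $\mathcal C(D)^2=|\Delta x|^2+\|\Delta Y\|_F^2$. Hence $\|\Delta Y\|_F\ge\rho'|\Delta x|$, where $\rho'=\sqrt{\rho^2-1}\ge\frac{\sqrt3}2\rho$. It follows that

$$x_k>\ell\quad\Longrightarrow\quad\sum_{t=1}^k\|Y_t-Y_{t-1}\|_F\ge\rho'\ell. \tag{7}$$

**Lower bound in Theorem 5.3(a).** Take $\delta=\frac12\sqrt{\rho'LR/T}$, which is admissible because $T\ge\rho$. If $x_t\le\ell$ for all $t<T$, the average of $g_t$ is at least $\delta$. Otherwise (6) and (7) give $\rho'\ell\le\frac2L\sum_{t<T}g_t$. The average is then at least $\rho'LR/(4\delta T)=\delta$. Finally, $\delta\ge\frac25\sqrt{\rho LR/T}$.

**Lower bound in Theorem 5.3(b).** Take $\delta=2\varepsilon$. For a step $D$ from $W$, put $u=\langle\nabla\mathcal L(W),D\rangle_F$. Convexity of $f$ and the Armijo condition give

$$u+\frac L2\|\Delta Y\|_F^2\le\mathcal L(W+D)-\mathcal L(W)\le\omega u.$$

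Thus $u\le-\frac L2\|\Delta Y\|_F^2$, and the loss falls by at least $\frac{\omega L}2\|\Delta Y\|_F^2$. Summing over the steps yields $\sum_t\|\Delta Y_t\|_F^2\le2R/(\omega L)$.

If $g_T\le\varepsilon$, then $x_T>\ell$ by (6). Cauchy–Schwarz in (7) gives

$$T\ge\frac{\omega L\rho'^2\ell^2}{2R}=\frac{\omega\rho'^2LR}{32\,\varepsilon^2}\ge\frac{\omega\rho^2LR}{50\,\varepsilon^2}.$$

**Upper bounds in Theorem 5.3.** Let $\lambda=15\theta\rho$. By the descent lemma, each round of Algorithm 1 satisfies

$$\mathcal L(W_{12s+12})\le\mathcal L(W_{12s})-\eta g_{12s}+L\eta^2/2.$$

Over the first $\lceil T/12\rceil\le T$ rounds, this gives $\sum_sg_{12s}\le R/\eta+TL\eta/2$. Every iterate of round $s$ lies within cost $\lambda\eta$ of $W_{12s}$, so it has $g_t\le g_{12s}+L\lambda\eta$. Therefore

$$\frac1T\sum_{t<T}g_t\le\frac{12R}{\eta T}+(6+\lambda)L\eta\le\frac{12R}{\eta T}+21\theta\rho L\eta.$$

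For the stated $\eta$, the right side is $2\sqrt{252\,\theta\rho LR/T}\le32\sqrt{\theta\rho LR/T}$.

For the greedy variant, the averaging argument of Corollary 4.4 gives $v\ge g_t/\lambda$. Its step has cost $v/L$, and its inner product with the gradient is $-v^2/L$. The loss therefore falls by at least $v^2/(2L)$, which is the Armijo condition with $\omega=1/2$. At most $2\lambda^2LR/\varepsilon^2=450\,\theta^2\rho^2LR/\varepsilon^2$ steps can start from a point with $g_t>\varepsilon$. ∎

**Theorem 5.4.** Every iterate lies within cost $\sqrt H\,\mathcal C(N)$ of $W_\star$, so every step $D_t$ costs at most $2\sqrt H\,\mathcal C(N)$. Halving the distance requires $\sum_t\|D_t\|_2\ge\|N\|_2/2$. Part 1 now follows from $\|D_t\|_2\le\mathcal C(D_t)/c_K$.

For part 2, cut the segment from $W_0$ to $W_\star$ into $\lceil(6+24\theta\rho_N)/\sqrt H\rceil$ equal pieces. Split each piece by Theorem 4.3(2). Its twelve steps have total cost at most $\frac12\sqrt H\,\mathcal C(N)$. Every iterate therefore lies within cost $(1+\frac12\sqrt H)\mathcal C(N)\le\sqrt H\,\mathcal C(N)$ of $W_\star$.

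For part 3, we may assume that every $\kappa(D_t)$ is finite. Since $\mathcal C(E)=a_1b_1$, inequality (5) and Lemma A.1 give

$$\|D_t\|_2\le\frac{\kappa(D_t)\,\mathcal C(D_t)}{\phi(d)}\le\frac{4\sqrt H}{\Lambda}\,\kappa(D_t).$$

The left sides sum to at least $1/2$, which proves the claim. ∎
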